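# On Uniform Global Error Bounds for Linear, Quadratic and Power-Growth Convex Inequalities under Structured Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a finite system of convex inequalities keeps a uniform global error bound if only part of its data is inaccurate. Each inequality is linear, convex quadratic, or more generally affine plus a convex term of superlinear power growth. The nonlinear terms are exact, and the nonlinear inequalities hold strictly at some solution. The affine coefficients vary in a subspace spanned by rank-one matrices, which covers every pattern of uncertain entries. We show that a uniform bound exists if and only if finitely many matrices have locally constant rank. One matrix comes from the implicit equalities, and the others from the shape of the solution set at different scales near infinity. The recession function, which governs unstructured perturbations, is not enough here. For rational linear systems, and for those with a bounded number of quadratic inequalities, the criterion can be tested in polynomial time. For general convex quadratic systems the problem is co-NP-complete, even with a single uncertain coefficient.

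**Key words:** Convex inequality; Global error bound; Structured perturbation; Constant rank

## 1. Introduction

A global error bound estimates the distance to the solution set of a system by a constant times the residual. Such a constant exists for solvable linear systems [9], and for convex quadratic systems under the Slater condition [14, 18]. When the data are inaccurate, one wants all nearby systems to be solvable and to share one constant. A system with this property is called well-conditioned. Which systems count as nearby depends on the model. Zeros, sign restrictions and incidence coefficients are usually exact, and only the measured coefficients move.

Luo and Tseng [15] characterized the linear systems that are well-conditioned when all coefficients move. Hu [10] considered a closed proper convex function $g$ with $\mathrm{dom}(g^*)$ closed, and arbitrary small perturbations of $\mathrm{epi}(g^*)$. There, $g\le 0$ is well-conditioned in exactly two cases: it has a Slater point and a bounded solution set, or the recession function $g^\infty$ takes a negative value. Further stability results for global error bounds appear in [4, 7, 12, 19, 20]. As far as we know, no characterization has been given for a prescribed pattern of uncertain coefficients, even for linear systems. Peña [16] and Lewis [13] treat structured perturbations, but for the distance to ill-posedness of a surjective conic system. Constant rank of the implicit equalities is known as a sufficient condition for continuity of polyhedra [6] and for local error bounds [2]; see [1] for a conic version of the condition.

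We solve the structured problem for the systems described in Section 2. Their nonlinear terms are exact and have power growth, their nonlinear inequalities have a common strict solution in the feasible set, and each parameter enters the affine data through a rank-one matrix. The answer differs from the unstructured one. For example, with $\alpha,\beta>1$ and $p$ near zero, the system

$$|x_1|^\alpha\le x_3,\qquad |x_2|^\beta\le x_3,\qquad 0\le 1+x_1+px_2 \tag{1}$$

is well-conditioned if and only if $\alpha\le\beta$, although its recession function does not depend on $\alpha$ or $\beta$. Seen from a distant solution at a large scale, some nonlinear inequalities act as linear equations and the others disappear. Theorem 1 attaches one rank condition to each way in which this can happen. Together with one condition on the implicit equalities, these are necessary and sufficient. Theorem 2 determines the complexity of the question for linear and quadratic systems. It also shows that parameters entering with rank two make even the linear case co-NP-hard.

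## 2. Notation and preliminaries

Norms and distances are Euclidean, and $\hat x=(x,1)$ for $x\in\mathbb R^n$. We consider the system

$$g_i(x,p):=f_i(B_ix)-t_i(x,p)\le 0,\qquad i=1,\dots,m, \tag{2}$$

whose affine part depends on $p\in\mathbb R^L$ through

$$t(x,p)=A(p)x+b(p)=T(p)\hat x,\qquad T(p)=T+\sum_{l=1}^L p_l\,u_lv_l^T. \tag{3}$$

The rows of $A(p)$ are $a_i(p)^T$, and $U$ is the matrix with columns $u_l$. An index set used as a subscript of $A$, $T$ or a vector selects rows. An omitted argument $p$ means $p=0$.

Let $Q$ index the nonlinear inequalities. For $i\notin Q$ we put $f_i=0$ and $B_i=0$. For $i\in Q$, the function $f_i$ is finite, convex and nonnegative, and there are $q_i>1$ and $c,C>0$ such that

$$c\|y\|^{q_i}\le f_i(y)\le C\|y\|^{q_i}\quad\text{for all large }\|y\|. \tag{4}$$

Every convex quadratic system has this form, with $f_i=\|\cdot\|^2$. An uncertain entry of $T$ corresponds to $u_lv_l^T=e_ie_j^T$. An equation is a pair of opposite inequalities $i,i'$, and an uncertain coefficient in it corresponds to $(e_i-e_{i'})e_j^T$. The letters $c,C$ denote positive constants that may change from line to line.

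Let $S(p)$ be the solution set of (2), and let $r(x,p)=\max\{0,g_1(x,p),\dots,g_m(x,p)\}$. The system is *well-conditioned* if there is $\tau<\infty$ such that, for all $p$ near zero,

$$S(p)\ne\emptyset\quad\text{and}\quad d(x,S(p))\le\tau\,r(x,p)\ \text{ for all }x. \tag{5}$$

Throughout we assume:

**(S)** Some point of $S(0)$ satisfies all inequalities in $Q$ strictly.

For a linear system this only says that $S(0)\neq\emptyset$. If the constants $b_i$, $i\in Q$, are independently uncertain, then (S) is necessary for (5).

Let $E(p)$ be the set of indices that are active on all of $S(p)$, called the implicit equalities, and let $E=E(0)$. Then $E\cap Q=\emptyset$. By averaging solutions, we fix $x^0\in S(0)$ with $g_i(x^0,0)<0$ for all $i\notin E$.

For $x\in S(p)$, all $t_i(x,p)$ are nonnegative, and (4) gives

$$\|B_ix\|\le C\rho_i(x,p),\quad\text{where }\rho_i(x,p)=(1+t_i(x,p))^{1/q_i},\quad i\in Q. \tag{6}$$

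Thus $\rho_i$ measures the room that inequality $i$ leaves for $B_ix$. We call $I\subseteq Q$ *thin* if there are $p^k\to0$, $x^k\in S(p^k)$ and $\theta_k\ge1$ such that

$$\rho_i(x^k,p^k)/\theta_k\ \text{ is bounded for }i\in I\text{ and tends to }\infty\text{ for }i\in Q\setminus I. \tag{7}$$

The set $Q$ is always thin. Lemma 6 gives a linear programming test for thinness when the exponents are equal. For $I\subseteq Q$ put

$$Z_I=\{z:B_jz=0,\ j\in I\},\qquad K_I=\{z\in Z_I:Az\ge0\},$$

$$E_I=\{i:a_i^Tz=0\text{ for all }z\in K_I\}.$$

Let $N_I(p)$ be the matrix formed by the blocks $B_j$, $j\in I$, and the rows $-a_i(p)^T$, $i\in E_I$. Then

$$\operatorname{rank}N_I(p)=\operatorname{codim}Z_I+\dim A_{E_I}(p)Z_I. \tag{8}$$

Note that $K_Q$ is the recession cone of $S(0)$, and that $I\subseteq I'$ implies $E_I\subseteq E_{I'}$.

**LEMMA 1.** *(a) There is a vector $\lambda>0$ with $\lambda^TT_E=0$. The kernel of $T_E$ is spanned by $\{\hat x:x\in S(0)\}$.*

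*(b) The left kernel of $N_I$ contains a vector $(\mu,\lambda)$ whose part $\lambda$, indexed by $E_I$, is positive. The kernel of $N_I$ is spanned by $K_I$.*

*Proof.* We use Stiemke's lemma: a subspace that meets the nonnegative orthant only at zero is orthogonal to a positive vector.

(a) If $A_Ez\ge0$, then $x^0+sz\in S(0)$ for small $s>0$, so $A_Ez=0$. Hence $\lambda^TA_E=0$ for some $\lambda>0$. Since $T_E\hat x^0=0$, we get $\lambda^TT_E=0$. The kernel is spanned by $\hat x^0$ and the vectors $(z,0)$ with $A_Ez=0$, which proves the second assertion.

(b) Choose $z^0\in K_I$ with $a_i^Tz^0>0$ for all $i\notin E_I$. If $z\in Z_I$ and $A_{E_I}z\ge0$, then $z^0+sz\in K_I$ for small $s>0$, so $A_{E_I}z=0$. This identifies the kernel and gives $\lambda>0$ with $A_{E_I}^T\lambda\in Z_I^\perp=\sum_{j\in I}\operatorname{range}B_j^T$. □

We say that a continuous matrix function $M(p)$ has *constant rank* if its rank is constant near $p=0$. Its pseudoinverse is then continuous, and so are the orthogonal projections onto its kernel and left kernel. Since rank cannot drop near a given point, constant rank only requires that it does not rise. The next lemma is known in substance from the theory of rank-one matrix spaces; see [11].

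**LEMMA 2.** *For rational data, one can decide in polynomial time whether $M(p)=M+\sum_l p_lu_lv_l^T$ has constant rank.*

*Proof.* By Gaussian elimination, assume that $M$ is block diagonal with an identity block and a zero block. Split $u_l=(u_l',u_l'')$ and $v_l=(v_l',v_l'')$ accordingly, and put $\Gamma_{lh}=(v_l')^Tu_h'$. The rank is constant exactly when the Schur complement

$$\sum_{j\ge0}(-1)^j\sum_{l_0,\dots,l_j}p_{l_0}\cdots p_{l_j}\,\Gamma_{l_0l_1}\cdots\Gamma_{l_{j-1}l_j}\,u_{l_0}''(v_{l_j}'')^T$$

vanishes near zero. Draw an arc $l\to h$ when $\Gamma_{lh}\ne0$. If no path, including paths of length zero, leads from $\{l:u_l''\ne0\}$ to $\{l:v_l''\ne0\}$, every term vanishes. Otherwise take a shortest such path. No other ordering of its vertices is such a path, so its monomial has a nonzero coefficient. □

## 3. The main results

**LEMMA 3.** *If $N_I(p)$ has constant rank, then for all small $p$, all $x\in S(p)$ and all $i\in E_I$,*

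$$t_i(x,p)\le C\Big(1+\sum_{j\in I}\rho_j(x,p)\Big).$$

*Proof.* Project the vector of Lemma 1(b) onto the left kernel of $N_I(p)$. The result $(\mu(p),\lambda(p))$ is bounded, and the components of $\lambda(p)$ stay above a positive constant. We have

$$\sum_{i\in E_I}\lambda_i(p)t_i(x,p)=\sum_{j\in I}\mu_j(p)^TB_jx+\sum_{i\in E_I}\lambda_i(p)b_i(p).$$

The terms on the left are nonnegative, so (6) gives the result. □

The next proof normalizes multipliers along a possibly unbounded sequence, in the manner of asymptotic constraint qualifications [3]. The additional step is to choose a thin set from the limiting multiplier.

**LEMMA 4.** *If $T_E(p)$ has constant rank, and $N_I(p)$ has constant rank for every thin $I$, then (2) is well-conditioned.*

*Proof.* Project $\hat x^0$ onto $\ker T_E(p)$ and normalize the last coordinate. For small $p$ this gives $x^0(p)\in S(p)$, strict outside $E$, with $x^0(p)\to x^0$. Projecting the vector of Lemma 1(a) gives $\lambda^0(p)$ with $\lambda^0(p)^TT_E(p)=0$ and a positive limit. Hence $E(p)=E$.

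Since $\operatorname{rank}A_E=\operatorname{rank}T_E$, the matrix $A_E(p)$ also has constant rank. Therefore every $y$ in the range of $A_E(p)^T$ can be written as

$$y=A_E(p)^T\lambda_E,\qquad\lambda_E\ge0,\qquad\|\lambda_E\|\le C\|y\|. \tag{9}$$

To see this, add a multiple of $\lambda^0(p)$ to the solution of least norm.

Suppose that $p^k\to0$ and $d(\tilde x^k,S(p^k))/r(\tilde x^k,p^k)\to\infty$ for some $\tilde x^k\notin S(p^k)$. Let $x^k$ be the projection of $\tilde x^k$ onto $S(p^k)$. The nonlinear inequalities are strict at $x^0(p^k)$, so the Kuhn–Tucker conditions hold [17, Theorems 28.2 and 28.3]:

$$\frac{\tilde x^k-x^k}{\|\tilde x^k-x^k\|}=\sum_i\big(B_i^T\mu_i^k-\lambda_i^ka_i(p^k)\big),\qquad\mu_i^k=\lambda_i^k\eta_i^k,\quad\eta_i^k\in\partial f_i(B_ix^k).$$

Here $\lambda^k\ge0$ is supported on active indices. Let $\gamma_k$ be the norm of $(\mu_i^k,\lambda_i^k)_{i\notin E}$. By (9) we may assume $\|\lambda_E^k\|\le C(1+\gamma_k)$. The subgradient inequality gives

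$$\|\tilde x^k-x^k\|\le\sum_i\lambda_i^kg_i(\tilde x^k,p^k)\le C(1+\gamma_k)\,r(\tilde x^k,p^k).$$

Thus $\gamma_k\to\infty$. Along a subsequence, $(\mu^k,\lambda^k)/\gamma_k\to(\mu,\lambda)$ with

$$\sum_iB_i^T\mu_i=\sum_i\lambda_ia_i,\qquad\lambda\ge0. \tag{10}$$

The set $D=\{i:(\mu_i,\lambda_i)\ne0\}$ is not contained in $E$, and its members are active at $x^k$ for large $k$.

Write $t_i^k,\rho_i^k$ for the values at $(x^k,p^k)$. Let $\theta_k$ be the largest of $1$ and the numbers $\rho_i^k$, $i\in D\cap Q$. Along a further subsequence, each $t_i^k$ is bounded or tends to infinity, and (7) holds for some $I\supseteq D\cap Q$. This $I$ is thin.

Multiplying (10) by $z\in K_I$ shows that $\lambda$ is supported on $E_I$. Hence $(\mu,\lambda)$ lies in the left kernel of $N_I$. By constant rank it is a limit of vectors in the left kernels of $N_I(p^k)$. Put $h^k=x^k-x^0(p^k)$. By (6) and Lemma 3, $N_I(p^k)h^k=O(\theta_k)$. It follows that

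$$\sum_{i\in D}\sigma_i^k=o(\theta_k),\quad\text{where }\sigma_i^k=\mu_i^TB_ih^k-\lambda_ia_i(p^k)^Th^k. \tag{11}$$

Suppose first that $i\in D$ and $t_i^k$ is bounded, as it is when $i$ is linear. Then $B_ix^k$ and $\eta_i^k$ are bounded. Hence $\lambda_i>0$ and $\mu_i-\lambda_i\eta_i^k\to0$. Since $i$ is active at $x^k$, the subgradient inequality gives

$$\sigma_i^k\ge-\lambda_ig_i(x^0,0)+o(1).$$

The constant on the right is nonnegative, and it is positive if $i\notin E$.

Suppose next that $i\in D$ and $t_i^k\to\infty$. Put $y=B_ix^k$ and $\eta=\eta_i^k$. Since $f_i(y)=t_i^k$, we have $\|y\|\ge c\rho_i^k$ for large $k$. By (4),

$$\eta^Ty\ge f_i(y)-f_i(0)\ge c\|y\|^{q_i},\qquad\|\eta\|\,\|y\|\le f_i\big(y+\|y\|\eta/\|\eta\|\big)\le C\|y\|^{q_i}.$$

So $\|\eta\|\to\infty$ and $\eta^Ty\ge c\|\eta\|\,\|y\|$. Consequently $\lambda_i=0$, $\mu_i\ne0$ and $\eta/\|\eta\|\to\mu_i/\|\mu_i\|$. This gives $\sigma_i^k\ge c\rho_i^k$ for large $k$.

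If the second case occurs for some $i\in D$, the sum in (11) is at least $c\theta_k$. If it does not, then $\theta_k$ is bounded and the sum has a positive lower limit. Both contradict (11). □

With no parameters the rank conditions hold trivially, so Lemma 4 contains the existence of error bounds for linear and convex quadratic systems satisfying (S). So far only the continuity of $T(p)$ has been used. The converse relies on the rank-one form (3).

**LEMMA 5.** *If (2) is well-conditioned, then $E(p)=E$ for small $p$, and $T_E(p)$ has constant rank.*

*Proof.* Work in an open cube about zero on which (5) holds. By (5), every point of $S(p)$ is a limit of points of $S(p')$ as $p'\to p$. Hence $E(p')\subseteq E(p)$ for $p'$ near $p$. Shrink the cube so that $E(p)\subseteq E$ on it. Then (S) and Lemma 1(a) hold at each of its points.

It suffices to prove that $E(p)$ and $\operatorname{rank}T_{E(p)}(p)$ are locally constant along lines parallel to the axes. Fix $p$ and $l$, and put $F=E(p)$ and $p(s)=p+se_l$.

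Suppose that $v_l^T\hat x=0$ on $S(p)$. Then $S(p)\subseteq S(p(s))$. For $x\in S(p(s))$,

$$|v_l^T\hat x|\le\|v_l\|\,d(x,S(p))\le\tau|s|\,\|u_l\|\,\|v_l\|\,|v_l^T\hat x|.$$

For small $s$ this forces $v_l^T\hat x=0$. The two systems therefore have the same solutions, with the same values of $g_i$. The implicit equalities agree, and by Lemma 1(a) so do the ranks.

Otherwise choose $x\in S(p)$ with $v_l^T\hat x\ne0$, and $x(s)\in S(p(s))$ tending to $x$ as $s\to0$. Take $\lambda>0$ with $\lambda^TT_F(p)=0$. Then

$$0\le\lambda^TT_F(p(s))\hat x(s)=s\,\lambda^T(u_l)_F\;v_l^T\hat x(s)$$

for both signs of $s$, so $\lambda^T(u_l)_F=0$. Thus $\lambda^TT_F(p(s))=0$, and $E(p(s))=F$ for small $s$. The equation $T_F(p(s))\hat x(s)=0$ with small $s\ne0$ now puts $(u_l)_F$ in the range of $T_F(p)$. Hence the rank cannot rise. □

It remains to obtain the rank conditions at infinity. We rescale the system about suitably chosen distant solutions and apply Lemma 5 to the linear system that arises in the limit.

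**THEOREM 1.** *For a system (2)–(4) satisfying (S), statements (a) and (b) are equivalent.*

*(a) The matrix $T_E(p)$ has constant rank, and so does $N_I(p)$ for every thin set $I\subseteq Q$.*

*(b) The system is well-conditioned.*

*Proof.* (a) ⇒ (b) is Lemma 4.

(b) ⇒ (a). Let (5) hold on an open cube $P$ about zero. Lemma 5 deals with $T_E(p)$. Let $I$ be thin. By downward induction, assume the rank condition for all thin sets strictly containing $I$.

*Step 1: base points.* We construct $p^k\to0$, $y^k\in S(p^k)$ and $\theta_k\ge1$ such that the numbers $t_i^k=t_i(y^k,p^k)$ satisfy

$$t_i^k=O(\theta_k)\ \ (i\in E_I),\qquad t_i^k=O(\theta_k^{q_i})\ \ (i\in I),\qquad t_i^k/\theta_k^{q_i}\to\infty\ \ (i\in Q\setminus I), \tag{12}$$

$$\|B_iy^k\|^{q_i}\le C+o(1)\,t_i^k\qquad(i\in Q). \tag{13}$$

If $I=Q$, take $p^k=0$, $y^k=x^0$ and $\theta_k=1$. Otherwise take $p^k,x^k,\theta_k$ from (7), and put

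$$\theta_k'=\min_{j\in Q\setminus I}\rho_j(x^k,p^k),\qquad\delta_k=\theta_k/\theta_k'\to0.$$

Along a subsequence, (7) holds with $\theta_k'$ in place of $\theta_k$ for a set $I'$ strictly containing $I$. By the induction hypothesis and Lemma 3, $t_i(x^k,p^k)=O(\theta_k')$ for $i\in E_{I'}$, and hence for $i\in E_I$.

By (5) there are $\bar x^k\in S(p^k)$ tending to $x^0$. Put $y^k=(1-\delta_k)\bar x^k+\delta_kx^k$. Then

$$\delta_kt_i(x^k,p^k)\le t_i^k\le C+\delta_kt_i(x^k,p^k).$$

The upper bound gives the first two parts of (12). For $i\in Q\setminus I$, the lower bound gives $t_i^k/\theta_k^{q_i}\ge\delta_k^{1-q_i}-\delta_k\to\infty$. Finally, (6) gives

$$\|B_iy^k\|^{q_i}\le C+C\delta_k^{q_i}t_i(x^k,p^k)\le C+C\delta_k^{q_i-1}t_i^k,$$

which is (13).

*Step 2: rescaling.* Put $\xi_l^k=v_l^T\hat y^k$. Pass to a subsequence on which each ratio $t_i^k/\theta_k$ and $|\xi_l^k|/\theta_k$ is bounded or tends to infinity. Let

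$$H=\{i:t_i^k=O(\theta_k)\},\qquad\Lambda=\{l:|\xi_l^k|/\theta_k\to\infty\}.$$

By (12), $E_I\subseteq H$ and $H\cap Q\subseteq I$. Choose $R_k$ with $R_k/\theta_k\to\infty$ so slowly that

$$t_i^k/R_k\to\infty\ \ (i\notin H),\qquad|\xi_l^k|/R_k\to\infty\ \ (l\in\Lambda),\qquad t_i^k/R_k^{q_i}\to\infty\ \ (i\in Q\setminus I). \tag{14}$$

Fix $s\in P$ vanishing on $\Lambda$, and $w\in\mathbb R^L$ vanishing outside $\Lambda$. Define

$$\tilde p_l^k=s_l\quad(l\notin\Lambda),\qquad\tilde p_l^k=p_l^k+R_kw_l/\xi_l^k\quad(l\in\Lambda).$$

Then $\tilde p^k\to s$. By (3), uniformly for bounded $z$,

$$t(y^k+R_kz,\tilde p^k)=t^k+R_k\big(A(s)z+Uw+o(1)\big). \tag{15}$$

We claim that the linear system

$$z\in Z_I,\qquad\big(A(s)z+Uw\big)_H\ge0 \tag{16}$$

is solvable and has the error bound constant $\tau$ on $Z_I$.

Let $z\in Z_I$ have residual $\bar r$ in (16), and consider (2) at $(y^k+R_kz,\tilde p^k)$. If $i\in H$, then $B_iz=0$, so by (15) the violation is at most $R_k(\bar r+o(1))$. If $i\notin H$, the affine term equals $(1+o(1))t_i^k$. The nonlinear term, if present, is at most

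$$C\big(1+\|B_iy^k\|^{q_i}+R_k^{q_i}\|B_iz\|^{q_i}\big).$$

This is $o(t_i^k)$, by (13), (14) and $B_iz=0$ for $i\in I$. So the inequalities outside $H$ hold for large $k$.

By (5), there are $z^k$ with $y^k+R_kz^k\in S(\tilde p^k)$ and $\|z^k-z\|\le\tau\bar r+o(1)$. Let $z'$ be a cluster point of $z^k$. Since $t\ge0$ at solutions, (15) gives $(A(s)z'+Uw)_H\ge0$. For $i\in I$, the affine terms at both $y^k$ and $y^k+R_kz^k$ are $O(\theta_k^{q_i}+R_k)=o(R_k^{q_i})$. By (6), the images of both points under $B_i$ are $o(R_k)$, so $B_iz'=0$. Thus $z'$ solves (16), and the claim follows.

*Step 3: the rank.* For $s=w=0$, the implicit equalities of (16) are exactly $E_I$. Indeed, they lie in $E_I$ because the solution set contains $K_I$. They include $E_I$ by Lemma 1(b) and $E_I\subseteq H$.

Apply Lemma 5 to (16) with $w=0$, in orthonormal coordinates on $Z_I$. For small $s$, the implicit equalities remain $E_I$, and the subspace $Y(s)=A_{E_I}(s)Z_I$ has constant dimension. By Lemma 1(a), some $\lambda(s)>0$ is orthogonal to $Y(s)$.

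Let $l\in\Lambda$. Solvability of (16) for $w=\pm e_l$ gives $\lambda(s)^T(u_l)_{E_I}=0$. A solution for $w=e_l$ must then satisfy the rows in $E_I$ with equality. Hence $(u_l)_{E_I}\in Y(s)$.

Now let $p$ be small, and let $s$ agree with $p$ outside $\Lambda$. We have shown that $A_{E_I}(p)Z_I\subseteq Y(s)$. By (8), $N_I(p)$ has constant rank. □

For independently uncertain entries the criterion takes a simple form.

**COROLLARY 1.** *In Theorem 1, suppose the parameters perturb individual entries of $T$, in a set $\Omega$ of positions. The system is well-conditioned if and only if every $(i,j)\in\Omega$ satisfies both of the following conditions.*

*(a) If $i\in E$, then $\hat x_j=0$ for all $x\in S(0)$.*

*(b) If $j\le n$, $I$ is thin and $i\in E_I$, then $z_j=0$ for all $z\in K_I$.*

*Proof.* Let $M$ be $T_E$ or $N_I$. By Lemma 1, the conditions say that $e_j$ is orthogonal to $\ker M$ for each uncertain entry $(i,j)$ of $M$. If so, $\ker M\subseteq\ker M(p)$ and the rank cannot rise. Lemma 1 also shows that $e_i\notin\operatorname{range}M$. So if $e_j$ is not orthogonal to $\ker M$, changing that entry alone raises the rank. □

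Suppose all entries are uncertain, and let $g=\max_ig_i(\cdot,0)$. Condition (a) becomes $E=\emptyset$, the Slater condition. Condition (b) for $I=Q$ says that $K_Q=\{0\}$ or $E_Q=\emptyset$; that is, $S(0)$ is bounded or $g^\infty$ takes a negative value. In the first case, the sets $S(p)$ are uniformly bounded for small $p$, so only $Q$ is thin. In the second case, every $E_I$ is empty. We thus recover, for these systems and perturbations, the alternative of [10, Theorem 1] and [15].

In example (1), the set $\{1\}$ is thin exactly when $\alpha>\beta$, because $\rho_1=(1+x_3)^{1/\alpha}$ and $\rho_2=(1+x_3)^{1/\beta}$. The third row belongs to $E_I$ exactly when $1\in I$. The coordinate $z_2$ vanishes on $K_{\{1,2\}}$ but not on $K_{\{1\}}$. Corollary 1 gives the assertion made in the introduction.

We end with the complexity of the criterion. Given $I\subseteq Q$, consider the following procedure, which resembles facial reduction [5]. Start with $G=\Lambda=\emptyset$. Look for $z$, and for $w$ vanishing outside $\Lambda$, such that $d=Az+Uw$ satisfies

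$$d_i\ge0\ \ (i\notin G),\qquad d_i=0\ \ (i\in I),\qquad B_iz=0\ \ (i\in Q\setminus G). \tag{17}$$

Require also that $d_i\ne0$ for some $i\notin G$, or that $v_l^T(z,0)\ne0$ for some $l\notin\Lambda$. Add all such $i$ to $G$ and all such $l$ to $\Lambda$. Repeat until no such pair $(z,w)$ exists. There are at most $m+L$ steps, and each search needs at most $m+2L$ linear programs.

**LEMMA 6.** *If all exponents $q_i$ equal $q$, then $I$ is thin if and only if the procedure ends with $Q\setminus I\subseteq G$.*

*Proof.* Suppose it ends in this way, after steps $(z^j,w^j,d^j)$, $j=1,\dots,h$. For $k\to\infty$ put

$$\alpha_j=k^{(q+1)^{h-j}},\qquad x=x^0+\sum_j\alpha_jz^j,\qquad w=\sum_j\alpha_jw^j.$$

If $l$ enters $\Lambda$ at step $j$, then $|v_l^T\hat x|\ge c\alpha_j$ and $w_l=o(\alpha_j)$. Set $p_l=w_l/(v_l^T\hat x)$ for $l\in\Lambda$, and $p_l=0$ otherwise. Then $p\to0$ and

$$t(x,p)=t(x^0,0)+\sum_j\alpha_jd^j.$$

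If $i$ never enters $G$, as is the case for $i\in I$, then $t_i$ and $B_ix$ keep their values at $(x^0,0)$. If $i$ enters at step $j$, then $t_i\ge c\alpha_j$. Moreover $B_iz^1=\dots=B_iz^j=0$, so $f_i(B_ix)=o(\alpha_j)$. Thus $x\in S(p)$ for large $k$, and (7) holds with $\theta_k=1$.

Conversely, let (7) hold, and suppose some $j\in Q\setminus I$ lies outside the final $G$. Put $t^k=t(x^k,p^k)$ and $\xi_l^k=v_l^T\hat x^k$. Let $\sigma_k$ be the largest of the numbers $t_i^k$, $i\notin G$, and $|\xi_l^k|$, $l\notin\Lambda$. Then $\sigma_k\ge t_j^k\to\infty$. Consider the linear map

$$\Phi(z,w)=\big(((Az+Uw)_i)_{i\notin G},\ (B_iz)_{i\in Q\setminus G},\ (v_l^T(z,0))_{l\notin\Lambda}\big),$$

where $w$ vanishes outside $\Lambda$. With $w_l^k=p_l^k\xi_l^k$ for $l\in\Lambda$, (3) and (6) give

$$\Phi(x^k,w^k)=\big((t_i^k)_{i\notin G},\ 0,\ (\xi_l^k)_{l\notin\Lambda}\big)+o(\sigma_k).$$

Since the exponents are equal, $t_i^k=o(t_j^k)$ for $i\in I$. A cluster point of $\Phi(x^k,w^k)/\sigma_k$ is nonzero and lies in the range of $\Phi$. Any preimage satisfies (17) and allows another step, a contradiction. □

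**THEOREM 2.** *Consider systems of linear and convex quadratic inequalities with rational data, known to satisfy (S), with rational $u_l,v_l$ given in (3).*

*(a) Well-conditionedness can be decided in time $2^{|Q|}$ times a polynomial in the input size. In particular, it can be decided in polynomial time for linear systems.*

*(b) In general the problem is co-NP-complete. This remains true when the system has a Slater point and only one entry of $A$ is uncertain.*

*(c) If the matrices $u_lv_l^T$ in (3) are replaced by matrices of rank at most two, the problem is co-NP-hard already for linear systems.*

*Proof.* (a) By (S), $E$ is the set of implicit equalities of the linear inequalities alone. Thus $E$ and each $E_I$ are found by linear programming. The matrices $B_i$ enter (8) and (17) only through their kernels, so the rational Hessians can be used in their place. Apply Lemma 2 to $T_E(p)$, apply Lemmas 6 and 2 to each $I\subseteq Q$, and use Theorem 1.

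(b) Failure of the criterion is certified by $T_E(p)$ or by a single set $I$, so the problem is in co-NP. For hardness we use the NP-complete problem PARTITION [8]: given positive integers $c_1,\dots,c_n$, decide whether $\sum_i\pm c_i=0$ for some choice of signs. Consider the following system in the variables $x_0,\dots,x_n$ and $y_i^\pm$:

$$(x_i-x_0)^2\le y_i^+,\qquad(x_i+x_0)^2\le y_i^-\quad(1\le i\le n),\qquad0\le1+px_0+\sum_{i=1}^nc_ix_i.$$

It has a Slater point. Every $I\subseteq Q$ is thin, as one sees by taking $x=0$ and increasing the $y$-variables outside $I$.

The last row lies in $E_I$ exactly when $\sum_ic_iz_i$ vanishes on $Z_I$, and then $K_I$ spans $Z_I$. By Corollary 1, the system fails to be well-conditioned exactly when, for some $I$, this sum vanishes on $Z_I$ and $z_0$ does not. The second condition says that $I$ contains at most one inequality of each pair. The first then says that $I$ contains exactly one of each pair, and that the resulting signs solve PARTITION.

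(c) Let $W$ be the identity plus the Laplacian of a graph on $n$ vertices. The maximum of $z^TWz$ on $[-1,1]^n$ is $n$ plus four times the size of a maximum cut. Hence deciding whether it is at most a given $\kappa$ is co-NP-hard [8].

Take parameters $p=(p_0,p')$, with $p'=(p_1,\dots,p_n)$, and $s_i^\pm$. Define a symmetric matrix $M$ by

$$p^TMp=(2n+4\kappa)p_0^2+2\|p'\|^2+(p')^TW^{-1}p'.$$

Consider the linear system in $(z,w,y)$ given by

$$-1\le z_i\le1,\qquad w=p,\qquad y_i^\pm=s_i^\pm(1\pm z_i),$$

$$\sum_{i,\pm}\big(s_i^\pm-2(p_0\pm p_i)\big)y_i^\pm+p^TMw\ge0.$$

Each parameter occurs in one equation and in the last inequality, so it enters with rank at most two. Without the last inequality the system is well-conditioned: project $z$ onto the cube and solve the equations for $w$ and $y$.

When the equations hold, the left side of the last inequality equals

$$\sum_{i,\pm}(1\pm z_i)\big(s_i^\pm-(p_0\pm p_i)\big)^2+(p'-2p_0Wz)^TW^{-1}(p'-2p_0Wz)+4p_0^2(\kappa-z^TWz).$$

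If $z^TWz\le\kappa$ on the cube, that inequality is redundant for all parameter values, so the whole system is well-conditioned.

Otherwise choose $\bar z$ in the cube with $\bar z^TW\bar z>\kappa$. Take $p_0=1$, $p'=2W\bar z$ and $s_i^\pm=p_0\pm p_i$. The expression is then negative for all $z$ near $\bar z$. Multiplying all parameters by $\epsilon>0$ multiplies it by $\epsilon^2$. The point $(\bar z,0,0)$ thus has residual $O(\epsilon)$, while a fixed neighborhood of it contains no solution. So the system is not well-conditioned. □
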